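\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tJ}{\tilde{J}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Reliable optimal control using goal-oriented eDMD]{Reliable optimal control using goal-oriented extended DMD: a sharp smoothness threshold for the mean data requirement}
\author{Claude}
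\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite-data guarantees for optimal control with extended Dynamic Mode Decomposition (eDMD) usually rest on surrogate models that are accurate for all controls. For vector fields of H\"older smoothness $s$ in dimension $d\ge2$, accuracy $\eps$ then takes on the order of $\eps^{-d/s}$ data points in the worst case. We determine how many are needed to certify one globally $\eps$-optimal control, if noise-free data can be placed adaptively and their number is averaged over the initial state. We consider control-affine systems with compact convex input constraints, state costs with Lipschitz gradients, and a strongly convex control cost. For $s\geq2$, a goal-oriented bilinear eDMD scheme with a fixed dictionary needs $\mathcal O(\eps^{-1/(2s-2)})$ data points, where only the constant depends on $d$. No uniqueness or second-order condition is imposed. For $1\le s<2$, the order remains $\eps^{-d/s}$. Single-input problems show that both exponents are sharp. Under state constraints, averaging over the initial state no longer suffices. For $s>2$, however, the problem with randomly perturbed stage cost and constraint level is solved with $\mathcal O(\eps^{-1/s})$ data points with high probability.
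\end{abstract}

\maketitle

\section{Introduction}

Koopman-based surrogate models are a common route from data to optimal and predictive control of nonlinear systems. The Koopman generator acts linearly on observables, and extended Dynamic Mode Decomposition (eDMD) estimates this action on a finite dictionary from finitely many data points~\cite{Klus}. For control-affine systems, the resulting surrogate models are bilinear~\cite{Surana,Peitz}.

The projection and estimation errors of eDMD were analyzed in~\cite{ZZ,Nuske}. Schaller, Worthmann, Philipp, Peitz and N\"uske~\cite{SWPPN} combined both for control systems and finite-element dictionaries. They state an error bound that is uniform in the control and averaged over the initial state, and that requires $\mathcal O(\eps^{-2d-2})$ i.i.d.\ data points in dimension~$d$. They point out the curse of dimensionality in this estimate and propose two further steps: suboptimality estimates in terms of data and dictionary size, and a sensitivity analysis of the optimal control problem that numerical methods could exploit. Pointwise error bounds have since been obtained for kernel eDMD~\cite{Kohne,Kernel}, see the survey~\cite{Survey}. They are expressed through the fill distance of the data, so that the exponent of $1/\eps$ still grows linearly in~$d$. In this paper, we ask whether reliable \emph{optimal control}, as opposed to reliable prediction, needs that much data.

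We consider the system
\begin{equation}\label{eq:ode}
\dot x=f(x,u):=g_0(x)+G(x)u,\qquad G=(g_1,\dots,g_{n_c}),
\end{equation}
on $\R^d$, $d\ge 2$, with initial state $x_0$ in a compact cube $\XX_0$. The set $\calU$ of admissible controls consists of the measurable functions from $[0,T]$ to a nonempty, compact and convex set $\UU\subset\R^{n_c}$. It carries the $L^2$-norm $\|\cdot\|$. With $x(t)=x(t;x_0,u)$, the optimal control problem reads
\begin{equation}\label{eq:OCP}\tag{OCP}
\begin{gathered}
V(x_0):=\min_{u\in\calU}J(x_0,u),\\
J(x_0,u):=\int_0^T\ell_1(x(t))+\ell_2(u(t))\dd t+\ell_T(x(T)).
\end{gathered}
\end{equation}
The costs are known, $\ell_1$ and $\ell_T$ are Lipschitz, and $\ell_2$ is convex and continuous on~$\UU$. Of the system, we only know that it belongs to
\[
\calG^s:=\{g=(g_0,\dots,g_{n_c}) \mid \|g_i\|_{\Lip^s(\R^d)}\le M\text{ for all }i\},\qquad s\ge1.
\]
Here, functions in $\Lip^s$ have bounded derivatives up to order $\lceil s\rceil-1$, the highest of which are H\"older continuous with exponent $s+1-\lceil s\rceil$. Thus $\Lip^1$ means Lipschitz and $\Lip^2$ means $C^{1,1}$. The minimum in~\eqref{eq:OCP} is attained by the usual weak compactness argument.

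As in~\cite{SWPPN}, a \emph{data point} is a state $x$ together with the exact values $f(x,e_i)$, $i=0,\dots,n_c$, where $e_0=0$. Unlike there, we allow the data to be placed adaptively. A \emph{method} receives $x_0$ and $\eps\in(0,1]$, chooses $m=m(g,x_0,\eps)$ data points one after another, and returns a control~$u$. It is \emph{reliable} if $u$ is $\eps$-optimal, i.e., $J(x_0,u)\le V(x_0)+\eps$, for every $g\in\calG^s$ and every $x_0\in\XX_0$. We study the \emph{mean data requirement}
\[
\overline m(\eps):=\inf_{\text{reliable methods}}\ \sup_{g\in\calG^s}\ \frac1{|\XX_0|}\int_{\XX_0}m(g,x_0,\eps)\dd x_0,
\]
with the integral understood as an upper integral. The guarantee is thus pointwise, and only the effort is averaged. Our main result needs the following assumption.

\begin{assum}\label{as:cost}
The gradients of $\ell_1$ and $\ell_T$ are bounded and Lipschitz, and $\ell_2-\frac\alpha2|\cdot|^2$ is convex on $\UU$ for some $\alpha>0$.
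\end{assum}

Our first contribution is the bound
\begin{equation}\label{eq:main}
\overline m(\eps)\le C\eps^{-\theta},\qquad
\theta=\begin{cases}d/s&\text{if }1\le s<2,\\ 1/(2s-2)&\text{if }s\ge2,\end{cases}
\end{equation}
under Assumption~\ref{as:cost}. The first case is elementary, and the second is Theorem~\ref{thm:main}. For $s\geq 2$, the exponent does not depend on $d$, although the constant does. For $s>2$, it is even smaller than the exponent $1/s$ for solving a single initial value problem to accuracy $\eps$ by a deterministic method~\cite{Kacewicz}. The bound is achieved by a finite algorithm, which uses a bilinear eDMD surrogate with a fixed dictionary and performs $\mathcal O(\eps^{-(s-1)/s})$ time steps on average.

Our second contribution is that both exponents in~\eqref{eq:main} are sharp (Theorem~\ref{thm:lower}). Hence the optimal exponent jumps from $d/2$ to $1/2$ at $C^{1,1}$ regularity. The improvement is lost if the average is replaced by the worst initial state, if strong convexity of $\ell_2$ is dropped, or if state constraints are added. For state constraints and $s>2$, we recover the exponent $1/s$ for randomly perturbed problems (Theorem~\ref{thm:constraints}).

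The closest earlier work is due to Akian, Gaubert and Liu~\cite{AGL1,AGL2}, who refine grids around optimal trajectories of a known system. In~\cite{AGL1}, they obtain the complexity $\mathcal O(C^d/\eps)$ in an oracle model, assuming that the forward and backward value functions of a maximization problem are strongly concave. In~\cite{AGL2}, a growth condition around the optimal trajectories is assumed instead. We assume no such property and prove what is needed on average, uniformly over $\calG^s$. For data-driven cost bounds, the benefit of sampling near optimal trajectories was observed numerically in~\cite{Khattabi}. Worst-case lower bounds for dynamic programming go back to~\cite{CT}, and the cost of certificates in Lipschitz optimization is related to near-optimal sets in~\cite{BCG}. To our knowledge, neither the mean rate nor the threshold in~\eqref{eq:main} was known.

Section~\ref{sec:edmd} introduces the surrogate model, and Section~\ref{sec:sens} contains the sensitivity analysis. The main result is proved in Section~\ref{sec:main}, and its sharpness in Section~\ref{sec:lower}. Section~\ref{sec:constraints} treats state constraints and predictive control, and Section~\ref{sec:concl} concludes. Throughout, $C$ and $c$ denote positive constants that depend only on $d,s,M,T,\UU,\XX_0$ and the costs. All states and cells that occur in our algorithms lie in a compact cube $\XX$ that depends only on $d,s,M,T,\UU$ and $\XX_0$. We write $J(u)$ and $V$ if $x_0$ is fixed.

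\section{Koopman generator and cellwise extended DMD}\label{sec:edmd}

In this section, we construct a bilinear surrogate model that needs data only along the trajectories it is asked to predict.

\subsection{eDMD on a single cell}

Let $\Psi$ be the vector of the $N=\binom{d+\lfloor s\rfloor}{d}$ monomials of degree at most $\lfloor s\rfloor$. The Koopman generator for a constant input $u$ acts by $\calL^u\Psi=D\Psi\,f(\cdot,u)$. We partition $\R^d$ into a grid of half-open cubes of side length $h\le1$, called \emph{cells}. To \emph{sample} a cell $Q$ means to collect $N$ data points $X\subset Q$ that form a scaled copy of a fixed unisolvent set for $\Psi$. The data matrix $\Psi(X)$ is then invertible, and the transpose of the eDMD estimator of~\cite{Klus,SWPPN} for $\calL^{e_i}$ is
\[
A_Q^{e_i}=(\calL^{e_i}\Psi)(X)\,\Psi(X)^{-1}.
\]
We set $A_Q^u:=A_Q^0+\sum_iu_i(A_Q^{e_i}-A_Q^0)$. Then $A_Q^u\Psi=I_Q\calL^u\Psi$, where $I_Q$ denotes polynomial interpolation at~$X$.

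For $\varphi\in\Lip^s(\XX)$, $Q\subset \XX$, $x\in\XX$ and integers $0\le j<s$, we have
\begin{equation}\label{eq:interp}
|D^j(\varphi-I_Q\varphi)(x)|\le C\|\varphi\|_{\Lip^s}\,(h+\dist(x,Q))^{s-j}.
\end{equation}
Indeed, $I_Q$ reproduces the Taylor polynomial of degree $\lceil s\rceil-1$ at the center $x_Q$ of~$Q$. The $j$-th derivative of the remainder is $\mathcal O(|x-x_Q|^{s-j})$. By scaling, the coefficient of $(x-x_Q)^\beta$ in the interpolant of the remainder is $\mathcal O(h^{s-|\beta|})$, where $|\beta|\le s$. This proves~\eqref{eq:interp}. It also shows that $\|A_Q^{e_i}\|\le C$, \emph{independently of~$h$}.

\subsection{Switched bilinear surrogate control system}

For $w\in\calU$, consider
\begin{equation}\label{eq:surr}
\dot z(t)=A_{Q_j}^{w(t)}z(t),\quad t\in[jh,(j+1)h),\qquad z(0)=\Psi(x_0).
\end{equation}
The predicted state $\tilde x_h(t;w)$ consists of the components of $z(t)$ that belong to the coordinate functions, and $Q_j$ is the cell that contains $\tilde x_h(jh;w)$. The model resembles a piecewise Carleman linearization. Only the matrices are switched, and the lifted state is never reprojected.

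We call $(Q_j)_j$ the \emph{itinerary} of $w$. Only these cells have to be sampled. Let $\tJ_h(w)$ be the cost in~\eqref{eq:OCP} with $x$ replaced by $\tilde x_h$. If we keep the itinerary of $w$ and drive~\eqref{eq:surr} with another control $u$, we obtain a time-varying bilinear system, whose cost is denoted by $\tJ_h(u|w)$. Finally, let $L$ be $T$ times the Lipschitz constant of $\ell_1$ plus that of $\ell_T$.

\begin{prop}\label{prop:surr}
There are $\bar h\in(0,1]$ and $c_1>0$, independent of the costs and with $c_1\bar h^s\le\frac12$, such that the following holds for all $g\in\calG^s$, $x_0\in\XX_0$, $w\in\calU$ and $h\le\bar h$.
\begin{enumerate}
\item[(a)] We have $|\tilde x_h(t;w)-x(t;x_0,w)|\le c_1h^s$ on $[0,T]$. In particular, $|\tJ_h(w)-J(w)|\le Lc_1h^s$.
\item[(b)] Let $s\ge2$ and let Assumption~\ref{as:cost} hold. If $u,v\in\calU$ satisfy $\|u-w\|\le h$ and $\|v-w\|\le h$, then
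\[
\big|\tJ_h(u|w)-\tJ_h(v|w)-\big(J(u)-J(v)\big)\big|\le Ch^{s-1}\|u-v\|.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Write $x_u=x(\cdot;x_0,u)$ and $R_Q^u=I_Q\calL^u\Psi-\calL^u\Psi$. If~\eqref{eq:surr} is driven by $u$ along the itinerary of $w$, the error $\Delta_u=z-\Psi(x_u)$ solves
\begin{equation}\label{eq:err}
\dot \Delta_u=A_{Q_j}^{u}\Delta_u+R^u_{Q_j}(x_u),\qquad \Delta_u(0)=0.
\end{equation}

(a) Let $E(t)=\max_{[0,t]}|\Delta_w|$. As long as $E(t)\le1$, the current cell satisfies $\dist(x_w(t),Q_j)\le Ch+E(t)$. By~\eqref{eq:interp} and $s\ge1$, the last term in~\eqref{eq:err} is then at most $C(h^s+E(t))$. Gronwall's inequality gives $E(t)\le c_1h^s$. If $c_1h^s\le\frac12$, this bound extends to $[0,T]$ by continuity.

(b) We have $\|x_u-x_v\|_\infty\le C\|u-v\|$, and likewise for the pairs involving $w$. By (a), the segment between $x_u(t)$ and $x_v(t)$ thus lies within distance $Ch$ of the current cell. Hence~\eqref{eq:interp} and~\eqref{eq:err} give $|\Delta_u|,|\Delta_v|\le Ch^s$. Omitting the index $Q_j$, we further have
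\[
\tfrac{\mathrm d}{\mathrm dt}(\Delta_u-\Delta_v)=A^u(\Delta_u-\Delta_v)+(A^u-A^v)\Delta_v+R^u(x_u)-R^v(x_v).
\]
By~\eqref{eq:interp} with $j=0,1$, the inhomogeneity is bounded by $Ch^s|u-v|+Ch^{s-1}|x_u-x_v|$. Thus $\|\Delta_u-\Delta_v\|_\infty\le Ch^{s-1}\|u-v\|$. The claim follows since $\ell\in\{\ell_1,\ell_T\}$ satisfies
\[
|\ell(x+a)-\ell(x)-\ell(x'+a')+\ell(x')|\le C|a-a'|+C|a'|\,|x-x'|.\qedhere
\]
\end{proof}

Sampling all cells in $\XX$ with $h$ of order $\eps^{1/s}$ and minimizing $\tJ_h$ up to $\eps/3$ is therefore a reliable method with $m\le C\eps^{-d/s}$ for every $x_0$. This proves the first case of~\eqref{eq:main}.

\section{Near-optimal controls: Averaged bounds}\label{sec:sens}

In this section, we show that the set of near-optimal controls is small for most initial states. We suppose throughout that $s\ge2$, that $g\in\calG^s$, and that Assumption~\ref{as:cost} holds.

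For $x_0\in\R^d$ and $u\in\calU$, let $\gamma(u):=J(x_0,u)-V(x_0)$. Since $\UU$ is compact, $\gamma(u)\le\Gamma$ for a constant $\Gamma$. We define the adjoint state $p=p_u$ and the function $q=q_u$ by
\begin{equation}\label{eq:adj}
-\dot p=D_xf(x,u)^\top p+\nabla\ell_1(x),\quad p(T)=\nabla\ell_T(x(T)),\quad q=G(x)^\top p.
\end{equation}
By Gronwall's inequality, $|p|\le C$, and $(x,p,q)$ is a Lipschitz function of $(x_0,u)\in\R^d\times\calU$ in the supremum norm. The functional $F=J-\int_0^T\ell_2(u)\dd t$ has the gradient $(p(0),q)$. Hence there is a constant $K\ge\alpha$ with
\begin{multline}\label{eq:taylor}
F(x_0',u')\le F(x_0,u)+p_u(0)\cdot(x_0'-x_0)+\langle q_u,u'-u\rangle\\
+\tfrac K2\big(|x_0'-x_0|^2+\|u'-u\|^2\big).
\end{multline}
The map $\mu(q):=\operatorname{argmin}_{w\in\UU}\{\ell_2(w)+q\cdot w\}$ is Lipschitz with constant $1/\alpha$. The following lemma is a quantitative form of the maximum principle.

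\begin{lem}\label{lem:pmp}
Let $x_0\in\R^d$ and $u,v\in\calU$, and let $u^*$ be optimal. Then
\begin{enumerate}
\item[(a)] $\|u-\mu(q_u)\|^2\le C\gamma(u)$, and in particular $u^*=\mu(q_{u^*})$;
\item[(b)] $\|u-v\|\le C\big(|p_u(0)-p_v(0)|+\sqrt{\gamma(u)}+\sqrt{\gamma(v)}\big)$;
\item[(c)] $\gamma(\mu(\hat q))\le C\|\hat q-q_{u^*}\|^2$ for all $\hat q\in L^2(0,T;\R^{n_c})$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $w=\mu(q_u)$. Strong convexity yields, pointwise in time,
\[
\ell_2(w)+q_u\cdot w\le\ell_2(u)+q_u\cdot u-\tfrac\alpha2|w-u|^2.
\]
With~\eqref{eq:taylor} and the convexity of $\ell_2$, we obtain for $\tau\in[0,1]$
\[
V\le J(u+\tau(w-u))\le J(u)-\tfrac12(\tau\alpha-\tau^2K)\|w-u\|^2.
\]
Now take $\tau=\alpha/(2K)$.

(b) Let $D=|x_u-x_v|+|p_u-p_v|$. By (a), we have $|u-v|\le CD+\eta$ pointwise, where $\|\eta\|\le C(\sqrt{\gamma(u)}+\sqrt{\gamma(v)})$. Reading both~\eqref{eq:ode} and~\eqref{eq:adj} forward in time gives
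\[
D(t)\le|p_u(0)-p_v(0)|+C\int_0^t(D+\eta)\dd t'.
\]
Gronwall's inequality bounds $D$, and hence $\|u-v\|$, as claimed.

(c) Let $u=\mu(\hat q)$. Then $\int_0^T\ell_2(u)-\ell_2(u^*)\dd t\le-\langle\hat q,u-u^*\rangle$, so that~\eqref{eq:taylor} implies
\[
\gamma(u)\le\langle q_{u^*}-\hat q,u-u^*\rangle+\tfrac K2\|u-u^*\|^2.
\]
Finally, $\|u-u^*\|\le\|\hat q-q_{u^*}\|/\alpha$ by (a).
\end{proof}

We use the Hardy--Littlewood maximal inequality~\cite{Stein} in the following form. If $\varphi:\R\to\R$ is monotone and has variation $B$ on the closed $1$-neighborhood of an interval $I$, then
\begin{equation}\label{eq:HL}
\Big|\Big\{t\in I\ \Big|\ \sup_{0<r\le1}\frac{|\varphi(t+r)-\varphi(t-r)|}{2r}>\lambda\Big\}\Big|\le\frac{5B}\lambda\qquad\forall\,\lambda>0.
\end{equation}

\begin{thm}\label{thm:sens}
Suppose that $s\geq2$, $g\in\calG^s$, and Assumption~\ref{as:cost} holds.
\begin{enumerate}
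\item[(a)] There is a measurable $\kappa:\XX_0\to[1,\infty]$ with $|\{\kappa>\lambda\}|\le C/\lambda$ for all $\lambda>0$ and with the following property. If $\kappa(x_0)<\infty$, the optimal control $u^*$ is unique and
\[
\|u-u^*\|^2\le\kappa(x_0)\,\gamma(u)\qquad\forall\,u\in\calU.
\]
\item[(b)] For every $\beta>0$, there is a measurable $\nu_\beta:\XX_0\to[0,\infty)$ with $\int_{\XX_0}\nu_\beta\le C$ and with the following property. For all $x_0\in\XX_0$ and $r\ge\beta$, the set $\{u\in\calU\mid\gamma(u)\le\beta^2\}$ is covered by at most $1+\nu_\beta(x_0)\beta/r$ balls of radius $Cr$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Phi(x)=\frac K2|x|^2-V(x)$, and define
\[
\partial_\gamma\Phi(x)=\{a\in\R^d\mid\Phi(x')\ge\Phi(x)+a\cdot(x'-x)-\gamma\ \text{ for all }x'\in\R^d\}.
\]
From $V(x_0')\le J(x_0',u)$ and~\eqref{eq:taylor} with $u'=u$, we get
\begin{equation}\label{eq:subdiff}
Kx_0-p_u(0)\in\partial_{\gamma(u)}\Phi(x_0)\qquad\forall\,u\in\calU.
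\end{equation}
Choosing $u$ optimal shows that $\Phi$ has a subgradient everywhere and is thus convex. The sets $\partial_\gamma\Phi(x)$ are closed and convex. Since $V$ has Lipschitz constant at most $C$, they lie in a ball of radius $C$ about the origin for $x\in\XX_0$ and $\gamma\le1$.

(a) Let $\varphi_i$ be the right partial derivative of $\Phi$ in the $i$-th coordinate direction $e_i$, and let
\[
\Lambda(x)=1+\max_{1\le i\le d}\ \sup_{0<r\le1}\frac{\varphi_i(x+re_i)-\varphi_i(x-re_i)}{2r}.
\]
By monotonicity, rational $r$ suffice, so $\Lambda$ is measurable. By~\eqref{eq:HL} and Fubini's theorem, $|\{x\in\XX_0\mid\Lambda(x)>\lambda\}|\le C/\lambda$. Inserting $x'=x\pm re_i$ and using convexity, we see that every $a\in\partial_\gamma\Phi(x)$ satisfies
\[
\varphi_i(x-re_i)-\gamma/r\le a_i\le\varphi_i(x+re_i)+\gamma/r.
\]
Let $\Lambda(x)<\infty$ and $0<\gamma\le\Gamma$. The choice $r^2=\gamma/(\Gamma\Lambda(x))$ yields $\operatorname{diam}\partial_\gamma\Phi(x)\le C\sqrt{\gamma\Lambda(x)}$, and this extends to $\gamma=0$ by inclusion. By~\eqref{eq:subdiff}, we get $|p_u(0)-p_{u^*}(0)|^2\le C\Lambda(x_0)\gamma(u)$ for every optimal $u^*$. Lemma~\ref{lem:pmp}(b) gives the claim with $\kappa=C\Lambda$.

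(b) For $\beta\ge1$, one ball suffices because $\calU$ is bounded. Let $\beta<1$, let $B_r\subset\R^d$ be the closed ball of radius $r$ about the origin, and set
\[
S(x)=\partial_{\beta^2}\Phi(x),\qquad\nu_\beta(x)=|S(x)+B_\beta|\,/\,|B_\beta|.
\]
The proximal map $P=(\mathrm{Id}+\partial_0\Phi)^{-1}$ is defined on all of $\R^d$ and nonexpansive. For $a\in S(x)$, put $x'=P(x+a)$, so that $a'=x+a-x'\in\partial_0\Phi(x')$. Adding the defining inequalities for $a$ and $a'$ gives
\[
|x-x'|^2=(a'-a)\cdot(x-x')\le\beta^2.
\]
Thus $|x-P(x+a)|\le2\beta$ on the closed set $\{(x,a)\mid x\in\XX_0,\ a\in S(x)+B_\beta\}$. We apply the volume-preserving substitution $(x,a)\mapsto(x,y)=(x,x+a)$. Then $y$ ranges over a ball of radius $C$, and, for given $y$, the point $x$ ranges over a ball of radius $2\beta$. The set therefore has measure at most $C\beta^d$, that is, $\int_{\XX_0}\nu_\beta\le C$.

By Steiner's formula~\cite{Schneider}, $|S(x)+B_r|/|B_r|$ is a polynomial in $1/r$ with nonnegative coefficients and constant term~$1$. For $r\ge\beta$, it is thus at most $1+\nu_\beta(x)\beta/r$. This number bounds the size of every subset of $S(x)$ whose points are more than $2r$ apart. By~\eqref{eq:subdiff}, it also bounds the size of a maximal family of $\beta^2$-optimal controls whose values $p_u(0)$ are more than $2r$ apart. By Lemma~\ref{lem:pmp}(b), every $\beta^2$-optimal control lies within distance $Cr$ of this family.
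\end{proof}

The convexity of $\Phi$ is the classical semiconcavity of the value function, and its link to uniqueness of optimal controls is well known~\cite{CS}. The substitution in part (b) is Minty's~\cite{Minty}. It was used for related volume estimates in optimal transport in~\cite{CPT}.

\section{Finite-data bound for the suboptimality}\label{sec:main}

In this section, we prove our main result. The assumptions of Section~\ref{sec:sens} remain in force.

For $\xi\in\R^d$, let $(x_\xi,p_\xi,q_\xi)$ solve~\eqref{eq:ode} and~\eqref{eq:adj} backward in time with $u=\mu(q)$ and $x(T)=\xi$. Since $p$ is bounded a priori, this is an ODE with Lipschitz right-hand side. Its solution is unique and Lipschitz in $\xi$. By Lemma~\ref{lem:pmp}(a), every optimal trajectory is of this form. Its endpoint $\xi^*$ lies in a fixed cube $\XX_T$.

A \emph{shot} from $\xi$ with mesh size $h$ integrates this ODE by $\lceil T/\rho\rceil$ explicit Euler steps, where $\rho=h^{s-1}$. In each step, we sample the cell $Q$ containing the current state and replace $g_i$ and $Dg_i$ by $I_Qg_i$ and $DI_Qg_i$. These polynomials are read off from the rows of the eDMD matrices that belong to the coordinate functions. By~\eqref{eq:interp}, the discrete adjoint state stays bounded and the right-hand side is perturbed by $\mathcal O(\rho)$. We thus obtain a polygon $\hat x_\xi$ and a piecewise constant function $\hat q_\xi$ with
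\begin{equation}\label{eq:shot}
\|\hat x_\xi-x_\xi\|_\infty+\|\hat q_\xi-q_\xi\|_\infty\le C\rho.
\end{equation}
The control of the shot is $u_\xi:=\mu(\hat q_\xi)\in\calU$.

On \emph{level} $k$, we use $\rho=\rho_k=2^{-k}$ and $h=h_k=\rho_k^{1/(s-1)}$. Note that $\rho\le h$ and $\rho^2\le h^s$. The \emph{boxes} of level $k$ are the $2^{kd}$ closed dyadic subcubes of $\XX_T$. Let $u^*$ be optimal, and let $\xi$ be the center of a box that contains its endpoint $\xi^*$. By~\eqref{eq:shot} and Lemma~\ref{lem:pmp}, there is a constant $c_*\ge1$ such that
\begin{equation}\label{eq:good}
|\hat x_\xi(0)-x_0|\le c_*\rho,\qquad\|u_\xi-u^*\|\le c_*\rho,\qquad\gamma(u_\xi)\le c_*\rho^2.
\end{equation}
We take $c_*$ at least as large as $Lc_1$ and as the constant in Proposition~\ref{prop:surr}(b). It depends only on known quantities.

\begin{alg}[Goal-oriented eDMD]\label{alg:main}
Start on the first level $k_0$ with $h_{k_0}\le\bar h$, with all boxes active. On each level, proceed as follows, sampling a cell only when it is needed.
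\begin{enumerate}
\item Shoot from the center $\xi$ of each active box. Discard the box if $|\hat x_\xi(0)-x_0|>c_*\rho$.
\item Among the remaining controls $u_\xi$, let $w$ minimize $\tJ_h$. Discard the boxes with $\tJ_h(u_\xi)>\tJ_h(w)+3c_*h^s$. Let $\calC$ be the set of controls of the boxes that are left.
\item If $3c_*h^s\le\eps$, return $w$.
\item If $\|u-w\|\le h$ for all $u\in\calC$, let $v$ minimize $\tJ_h(\cdot|w)$ on $\calC$, and return $v$ if
\begin{equation}\label{eq:test}
\tJ_h(v|w)-\tJ_h(u|w)+c_*\rho\|u-v\|+c_*\rho^2\le\eps\qquad\forall\,u\in\calC.
\end{equation}
\item Activate the $2^d$ children of each box that is left, and go to the next level.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:main}
Suppose that $s\ge2$ and that Assumption~\ref{as:cost} holds. Then, for all $g\in\calG^s$, $x_0\in\XX_0$ and $\eps\in(0,1]$, Algorithm~\ref{alg:main} terminates and returns an $\eps$-optimal control for~\eqref{eq:OCP}. The number of data points satisfies
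\[
\int_{\XX_0}m(g,x_0,\eps)\dd x_0\le C\eps^{-1/(2s-2)}
\]
and, with the almost everywhere finite function $\kappa$ of Theorem~\ref{thm:sens},
\[
m(g,x_0,\eps)\le C\kappa(x_0)^{(d+1)/2}\eps^{-1/(2s-2)}.
\]
The mean number of time steps over $\XX_0$ is at most $C\eps^{-(s-1)/s}$. Here, a time step is one Euler step, or the integration of~\eqref{eq:surr} and of the stage cost over an interval on which control and cell are constant.
\end{thm}

\begin{proof}
\emph{Step 1: Reliability.} Fix an optimal control $u^*$. Suppose that a box containing $\xi^*$ is active, as is the case on level $k_0$, and let $u^\circ$ be its control. By~\eqref{eq:good}, the box is not discarded in (1). By~\eqref{eq:good} and Proposition~\ref{prop:surr}(a),
\[
V-c_*h^s\le\tJ_h(w)\le\tJ_h(u^\circ)\le V+2c_*h^s.
\]
Hence it is not discarded in (2) either, and one of its children contains $\xi^*$. By induction, there is such a control $u^\circ\in\calC$ on every level. The same inequalities give
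\begin{equation}\label{eq:gapC}
\gamma(w)\le3c_*h^s\qquad\text{and}\qquad\gamma(u)\le6c_*h^s\quad\forall\,u\in\calC.
\end{equation}
A control returned in (3) is thus $\eps$-optimal. If $v$ is returned in (4), then Proposition~\ref{prop:surr}(b), \eqref{eq:good}, and~\eqref{eq:test} with $u=u^\circ$ yield $\gamma(v)=J(v)-J(u^\circ)+\gamma(u^\circ)\le\eps$.

\emph{Step 2: Termination.} Let $\kappa=\kappa(x_0)$. We claim that the algorithm stops on any level with $72c_*^2\kappa\rho^2\le\eps$. If $24c_*\kappa h^{s-2}>1$, then $3c_*h^s<72c_*^2\kappa h^{2s-2}\le\eps$, and it stops in (3).

Otherwise, \eqref{eq:gapC} and Theorem~\ref{thm:sens}(a) give $\|u-u^*\|\le h/2$ on $\calC$, so that the first condition in (4) holds. By Theorem~\ref{thm:sens}(a) and Young's inequality,
\begin{equation}\label{eq:young}
2c_*\rho\|u-u^*\|\le\gamma(u)+c_*^2\kappa\rho^2\qquad\forall\,u\in\calU.
\end{equation}
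Since $\tJ_h(v|w)\le\tJ_h(u^\circ|w)$, Proposition~\ref{prop:surr}(b), \eqref{eq:good} and~\eqref{eq:young} imply
\[
\gamma(v)\le\gamma(u^\circ)+c_*\rho\|v-u^\circ\|\le2c_*^2\rho^2+\tfrac12\gamma(v)+\tfrac12c_*^2\kappa\rho^2.
\]
Thus $\gamma(v)\le5c_*^2\kappa\rho^2$. Using Proposition~\ref{prop:surr}(b) once more, and~\eqref{eq:young} for both $u$ and $v$, we bound the left-hand side of~\eqref{eq:test} by
\[
\gamma(v)-\gamma(u)+2c_*\rho\|u-v\|+c_*\rho^2\le2\gamma(v)+3c_*^2\kappa\rho^2\le13c_*^2\kappa\rho^2\le\eps.
\]
This proves the claim. Together with (3), it shows that the last level $k^*$ satisfies
\begin{equation}\label{eq:last}
h_{k^*}^{-1}\le C\min\big\{\eps^{-1/s},\,(\kappa/\eps)^{1/(2s-2)}\big\}.
\end{equation}

\emph{Step 3: Data.} Level $k_0$ uses at most $C$ data points. Consider an active box with center $\xi$ on a level $k>k_0$. Let $\xi'$ and $u'$ be the center and the control of its parent. We have $|\xi-\xi'|\le C\rho_k$. By~\eqref{eq:shot} and since the parent was not discarded,
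\[
|x_{\xi'}(0)-x_0|+\|u'-\mu(q_{\xi'})\|\le C\rho_k.
\]
Hence $x_{\xi'}$, $x_\xi$ and $\hat x_\xi$ lie within distance $C\rho_k$ of $x(\cdot;x_0,u')$, and $\|u_\xi-u'\|\le C\rho_k$. By Proposition~\ref{prop:surr}(a) and $\rho_k\le h_k$, the cells used by the shot and by the itinerary of $u_\xi$ all lie within distance $Ch_k$ of the trajectory $x(\cdot;x_0,u')$. No further data are needed in (4).

By~\eqref{eq:gapC}, the control $u'$ is $\beta_k^2$-optimal for $\beta_k^2:=6c_*h_{k-1}^s$. We apply Theorem~\ref{thm:sens}(b) with $r=\beta_kh_k^{1-s/2}$, which satisfies $\beta_k\le r\le Ch_k$. It follows that all cells sampled on level $k$ lie within distance $Ch_k$ of at most $1+\nu_{\beta_k}h_k^{s/2-1}$ trajectories. Each trajectory has length at most $C$ and thus accounts for at most $C/h_k$ cells. Therefore
\[
m\le C+C\sum_{k_0<k\le k^*}\big(h_k^{-1}+\nu_{\beta_k}(x_0)\,h_k^{s/2-2}\big).
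\]
By~\eqref{eq:last}, the first terms sum to at most $C(\kappa/\eps)^{1/(2s-2)}$. The integral of $\kappa^{1/(2s-2)}$ is at most $C$, because $|\{\kappa>\lambda\}|\le C/\lambda$ and the exponent is at most $\frac12$. For the second terms, note that $2-\frac s2\le\frac s{2s-2}$, which is equivalent to $(s-2)^2\ge0$. By~\eqref{eq:last} and $\int\nu_{\beta_k}\le C$, the integral of their sum is at most
\[
C\sum_{k\ge0:\ h_k^{-1}\le C\eps^{-1/s}}h_k^{-s/(2s-2)}\le C\eps^{-1/(2s-2)}.
\]
This proves the mean bound. For the pointwise bound, Theorem~\ref{thm:sens}(a) places all cells sampled on level $k$ within distance $C\sqrt\kappa\,h_k$ of the optimal trajectory. There are at most $C\kappa^{d/2}/h_k$ such cells, and we sum using~\eqref{eq:last}.

\emph{Step 4: Time steps.} Each active box of level $k$ costs at most $C/\rho_k$ time steps. Let $n_k(x_0)$ be the number of boxes of level $k$ whose center satisfies $|x_\xi(0)-x_0|\le C\rho_k$, with $C$ so large that this includes all boxes that pass (1). At most $2^dn_k(x_0)$ boxes are active on level $k+1$. Since $x_\xi(0)$ does not depend on $x_0$, we have $\int_{\XX_0}n_k\le2^{kd}C\rho_k^d=C$. It remains to sum $C/\rho_k$ over the levels with $\rho_k^{-1}\le C\eps^{-(s-1)/s}$, see~\eqref{eq:last}.
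\end{proof}

\begin{rem}
For $s>2$, the algorithm may stop while it knows the optimal value only up to $\mathcal O(h^s)$ with $h^s\gg\eps$. The test~\eqref{eq:test} exploits that most of the model error is common to all remaining candidates. That the loss is quadratic in the error of the gradient is familiar under an assumed growth condition~\cite[Section~4.4]{BS}. Algorithm~\ref{alg:main} does not need to know $\kappa$ and remains reliable where $\kappa=\infty$.
\end{rem}

\section{Data requirements: Lower bounds}\label{sec:lower}

In this section, we show that~\eqref{eq:main} cannot be improved by any reliable method, whether or not it is based on eDMD. We write $x=(y,\zeta)\in\R\times\R^{d-1}$, let $n_c=1$ and $\UU=[-1,1]$, and consider problems of the form
\begin{equation}\label{eq:family}
\dot y=a(y,\zeta),\quad\dot\zeta=b(y)u,\qquad J=y(T)+\omega(\zeta(T))+\int_0^T\ell_2(u)\dd t.
\end{equation}
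Unless stated otherwise, $\omega=0$ and $\ell_2(u)=u^2/2$, so that Assumption~\ref{as:cost} holds.

We perturb $a$ by functions $\pm h^s\sum_Q\chi((x-x_Q)/h)$, where $Q$ runs over non-overlapping cubes with side length $h\le1$ and centers $x_Q$. If $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ is small enough, all these functions have $\Lip^s$-norm at most $\frac12$. We always take $M\ge1+\max_i\|g_i\|_{\Lip^s}$, so that the perturbed systems belong to $\calG^s$. If no data point of a run lies in the interior of these cubes, the method makes the same run, and returns the same control, for the perturbed system.

\begin{lem}\label{lem:funnel}
Let $a=1$ and $b=0$ for $y\ge Y$, and let $r\in(0,1]$. Suppose that, for every $\zeta\in[0,r]^{d-1}$, some optimal trajectory from $x_0$ passes through $(Y,\zeta)$ by time $T-2$. Then every reliable method satisfies $m(g,x_0,\eps)\ge c\,\eps^{-d/s}-1$ with $c=c(d,s,r)>0$.
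\end{lem}

\begin{proof}
Let $n$ be the smallest positive integer with $n^d\ge2(m+n)$. Then $n\le C(m+1)^{1/d}$. We divide $[Y,Y+r]\times[0,r]^{d-1}$ into $n^d$ cubes of side length $h=r/n$. A cube is \emph{free} if its interior contains no data point and is not met by the trajectory of the returned control. For $y\ge Y$, this trajectory is parallel to the $y$-axis. Hence at most $m+n$ cubes are not free, and some row of cubes parallel to the $y$-axis contains at least $n/2$ free ones.

On these free cubes, we subtract from $a$ a perturbation with $\chi\ge0$ and $\chi(0)>0$. The returned control and its cost, which is at least $V$, do not change. Now consider the originally optimal control whose trajectory follows the center line of the row. In the perturbed system, it traces the same line with speed at least $\frac12$ and leaves the row by time $T$. Since $1/(1-t)\ge1+t$, it is delayed by at least
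\[
\frac n2\,h^{s+1}\int_\R\chi(t,0)\dd t=ch^s.
\]
Thus $y(T)$ decreases by at least $ch^s$, while the other parts of the cost are unchanged. Reliability implies $\eps\ge c(r/n)^s$, and the claim follows.
\end{proof}

Below $C^{1,1}$ regularity, optimal trajectories can merge and branch, as is known for geodesics of rough metrics~\cite{HW}. We use this to satisfy the hypothesis of Lemma~\ref{lem:funnel} for all initial states at once.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $s\ge1$, let $\theta$ be as in~\eqref{eq:main}, and consider $\UU=[-1,1]$ and $J=y(T)+\frac12\|u\|^2$. There are $T$, $M$, a cube $\XX_0$, a system $g\in\calG^s$ and $c,\eps_0>0$ such that every reliable method satisfies
\[
m(g,x_0,\eps)\ge c\,\eps^{-\theta}\qquad\forall\,x_0\in\XX_0,\ \eps\le\eps_0.
\]
\end{thm}

\begin{proof}
\emph{Case $s<2$.} Let $\vartheta=s/2<1$. Let $\varphi:\R\to\R$ be compactly supported, smooth away from $0$, and equal to $|t|^{1+\vartheta}/(1+\vartheta)$ on $[-1,1]$. Choose $\lambda\in C_c^\infty((0,1))$ with $\lambda(1-y)=-\lambda(y)$, $\lambda\ge0$ on $(0,\frac12)$ and $\Lambda:=\int_0^{1/2}\lambda>0$. Let $b_0\in C_c^\infty((0,1))$ equal $1$ on the support of $\lambda$. For $j=1,\dots,d-1$, set $b_j(y)=b_0(y-j)$, and define
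\begin{gather*}
S=\sum_{j=1}^{d-1}\lambda(y-j)\varphi(\zeta_j),\qquad
\psi=b\cdot\nabla_\zeta S=\sum_{j=1}^{d-1}\lambda(y-j)\varphi'(\zeta_j),\\
a=\frac{1+\psi^2/2}{1+\partial_yS}.
\end{gather*}
We scale $\lambda$ such that $|\psi|\le1$ and $|\partial_yS|\le\frac14$. Then $\frac12\le a\le2$. The summands of $\psi$ have disjoint supports, $\varphi'(t)^2=|t|^s$ near $0$, and $\varphi\in\Lip^{1+\vartheta}\subset\Lip^s$. Hence $a\in\Lip^s$.

Let $T=2d+2$ and $\XX_0=[0,r]^d$, where $r\le1$ and $r^{1-\vartheta}\le(1-\vartheta)\Lambda/2$. Every trajectory from $\XX_0$ reaches $y=d$ by time $T-2$, and $S$ vanishes at its initial and final state. Along it,
\[
\tfrac{\mathrm d}{\mathrm dt}(y+S)+\tfrac12u^2=1+\tfrac12(u+\psi)^2.
\]
Therefore $J=y(0)+T+\frac12\int_0^T(u+\psi)^2\dd t$, and every trajectory with $u=-\psi$ is optimal.

With $y$ as the independent variable, the condition $u=-\psi$ means that only $\zeta_j$ moves on $[j,j+1]$, according to
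\[
\frac{\mathrm d\zeta_j}{\mathrm dy}=-\frac{\lambda(y-j)\varphi'(\zeta_j)}{a}.
\]
The right-hand side is continuous, and $\zeta_j\equiv0$ is a solution. While $0<\zeta_j\le1$, the derivative of $\zeta_j^{1-\vartheta}$ equals $-(1-\vartheta)\lambda(y-j)/a$. By the choice of $r$, there is a solution that starts from any given value in $[0,r]$ at $y=j$ and equals $0$ at $y=j+\frac12$. The same holds backward from any value in $[0,r]$ at $y=j+1$. Concatenating such solutions, we connect every $x_0\in\XX_0$ to every point of $\{d\}\times[0,r]^{d-1}$ by an optimal trajectory. Lemma~\ref{lem:funnel} with $Y=d$ gives the claim.

\emph{Case $s\ge2$.} Let $a=1$, $b=e_1$ and $T=1$, and let $\XX_0$ be any cube. By translation, we may assume $x_0=0$. Consider the $n$ cubes of side length $h=1/n$ with centers $x_Q=(y_Q,0)$, where $y_Q=(j-\frac12)h$ and $j=1,\dots,n$. Suppose that at least half of them contain no data point in their interior. Choose $\chi$ such that $\chi(y,\zeta)=\chi_0(y)\zeta_1$ for $|\zeta|\le\frac14$, where $\chi_0\ge0$ and $\chi_0\not\equiv0$. Let $\Theta=\sum_Q\chi((x-x_Q)/h)$, summed over these cubes, and let $a_\pm=1\pm h^s\Theta$.

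In both perturbed systems, $\zeta(\cdot)$ is the same as before and $|y(t)-t|\le Ch^s$. Since $|\partial_y\Theta|\le C/h$, the costs satisfy, uniformly in $u$,
\[
J_\pm(u)=1+\tfrac12\|u\|^2\pm h^s\int_0^1\Theta(t,\zeta(t))\dd t+\mathcal O(h^{2s-1}).
\]
In particular, $J_+(u)+J_-(u)\ge2-Ch^{2s-1}$ for the returned control.

As at least $n/2$ cubes are used, we have $\int_0^1t\sum_Q\chi_0((t-y_Q)/h)\dd t\ge c_0$ for $n\geq 4$, with some $c_0\in(0,\frac14]$ independent of $n$. The constant controls $u=\mp c_0h^{s-1}$ keep $|\zeta|\le h/4$, and they show that
\[
V_\pm\le1-\tfrac12c_0^2h^{2s-2}+Ch^{2s-1}.
\]
Reliability for both systems gives $2\eps\ge c_0^2h^{2s-2}-Ch^{2s-1}$. Hence $\eps\ge cn^{2-2s}$ whenever $n\ge n_0$, for a constant $n_0$. The choice $n=2m+n_0$ completes the proof.
\end{proof}

The next example shows that, also for $s\geq2$, neither the averaging nor the strong convexity in Theorem~\ref{thm:main} can be dropped.

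\begin{exmp}\label{ex:worst}
Let $T=2d+2$, $a=1$ and $b_j(y)=b_0(y-j)$, now with $b_0\in C_c^\infty((0,1))$ and $\int b_0^2=1$. Let $\omega=-|\zeta|^2/2$ on the reachable set, and let $x_0=0$. Then Bessel's inequality gives
\[
J=T+\tfrac12\|u\|^2-\tfrac12\sum\nolimits_j\langle u,b_j\rangle^2\ge T.
\]
Equality holds for all $u=\sum_j\zeta_jb_j$ with small $\zeta$. By Lemma~\ref{lem:funnel}, this initial state requires $c\,\eps^{-d/s}-1$ data points. If instead $\omega=0$ and $\ell_2=0$, all controls are optimal, and the same bound holds for all $x_0\in[0,r]^d$ with $r$ small.
\end{exmp}

\begin{rem}
Adaptivity is essential as well. In the second case of the proof of Theorem~\ref{thm:lower}, let $n$ be the largest integer with $cn^{2-2s}>\eps$. A certificate is then possible only if more than $n/2$ of the $n$ cubes contain data. For $m$ i.i.d.\ data points with bounded density, this has probability $\mathcal O(mn^{-d})$ by Markov's inequality. Thus i.i.d.\ sampling needs at least on the order of $\eps^{-d/(2s-2)}$ points.

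For $s<2$, the curse also persists if errors are tolerated. Suppose that a randomized method uses at most $m$ data points and, for each system, succeeds with probability at least $\frac12$ over its own randomness and a uniform $x_0\in\XX_0$. Take the system of the first case. In the proof of Lemma~\ref{lem:funnel}, let $n$ be the largest integer with $c(r/n)^s>\eps$, and perturb a whole row chosen uniformly at random. The method fails unless its unperturbed run meets this row with a data point or with the returned trajectory. This has probability at most $(m+1)/n^{d-1}$. Hence $m\ge c\,\eps^{-(d-1)/s}-1$ for small $\eps$.
\end{rem}

\section{State constraints and Model Predictive Control}\label{sec:constraints}

In this section, we add to~\eqref{eq:OCP} the state constraint
\begin{equation}\label{eq:con}
\overline H(u):=\max_{t\in[0,T]}H(x(t;x_0,u))\le\tau,
\end{equation}
where $H$ is known and $1$-Lipschitz. Finitely many Lipschitz constraints can be written in this form with $\tau=0$. Let $V_\tau$ be the optimal value, with $V_\tau=\infty$ if no control is feasible. A reliable method must now return a feasible $\eps$-optimal control or correctly report infeasibility. Averaging over the initial state no longer removes the curse of dimensionality.

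\begin{exmp}\label{ex:con}
We modify Example~\ref{ex:worst} by taking $b_j(y)=b_0(y-j)+b_0(y-j-d)$ and, on the reachable set, $\omega=-\frac12\sum_j\max\{\zeta_j,0\}^2$ and the constraints $\zeta_j\le(y-d)^2$. With $\ell_2=u^2/2$, Assumption~\ref{as:cost} holds. Let $x_0\in[0,r]^d$, and let $\zeta^0,\zeta^1,\zeta^2$ be the values of $\zeta$ at $t=0$, at $y=d$ and at $t=T$. Then $\|u\|^2\ge|\zeta^1-\zeta^0|^2+|\zeta^2-\zeta^1|^2$. Feasibility implies $\zeta^1\le0$ componentwise, and hence $J\ge y(0)+T+\frac12|\zeta^0|^2$. Equality holds for
\[
u=\sum\nolimits_j\big(\zeta^2_j\,b_0(y-j-d)-\zeta_j^0\,b_0(y-j)\big),\qquad\zeta^2\in[0,r]^{d-1}.
\]
These controls are feasible for small $r$, since $\zeta$ stays in $[0,r]^{d-1}$ and vanishes near $y=d$. The proof of Lemma~\ref{lem:funnel} applies with $Y=2d$, because the delayed trajectory traces part of a feasible one. Thus every $x_0\in[0,r]^d$ requires $c\,\eps^{-d/s}-1$ data points.
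\end{exmp}

We show that such problems are exceptional in the sense of smoothed analysis~\cite{ST}. Assumption~\ref{as:cost} is not needed for this. From now on, let $h_k=2^{-k}\bar h$ and $\eta_k=c_1h_k^s\le\frac12$. We write $\tJ_k$ and $\tilde H_k$ for $J$ and $\overline H$ evaluated along $\tilde x_{h_k}$. By Proposition~\ref{prop:surr}(a), their errors are at most $L\eta_k$ and $\eta_k$, respectively. The following algorithm works with infinite sets of controls, and we count only its data.

\begin{alg}\label{alg:con}
Set $\calU_{-1}=\calU$ and $\overline V_{-1}=\infty$. For $k=0,1,\dots$, proceed as follows.
\begin{enumerate}
\item Run~\eqref{eq:surr} with mesh size $h_k$ for all controls in $\calU_{k-1}$. Sample a cell when it first occurs in an itinerary.
\item Let $\overline V_k$ be the infimum of $\overline V_{k-1}$ and of the numbers $\tJ_k(u)+L\eta_k$, where $u\in\calU_{k-1}$ and $\tilde H_k(u)\le\tau-\eta_k$.
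\item Let $\calU_k$ consist of all $u\in\calU_{k-1}$ with $\tilde H_k(u)\le\tau+\eta_k$ and $\tJ_k(u)-L\eta_k\le\overline V_k$. If $\calU_k=\emptyset$, report infeasibility.
\item Let $\underline V_k=\inf_{\calU_k}\tJ_k-L\eta_k$. If $\overline V_k<\underline V_k+\eps$, return a control whose number in (2), on this or an earlier level, is less than $\underline V_k+\eps$.
\end{enumerate}
\end{alg}

The controls in (2) are feasible, and their numbers are upper bounds on their costs. Hence $\overline V_k\ge V_\tau$, no optimal control is ever removed, and $\underline V_k\le V_\tau$. Every output of the algorithm is therefore correct.

To define the perturbation, fix $\chi\in C_c^\infty((-2,2)^d)$ with $\chi\ge0$ and $\chi=1$ on $[-1,1]^d$. Let $\mathcal T_k$ be the set of cells of side length $h_k$ that meet $\XX$, and let $\chi_Q=\chi((\cdot-x_Q)/h_k)$ for $Q\in\mathcal T_k$. We consider the random observable
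\[
W=\sum_{k\ge0}h_k^{s-1}\sum_{Q\in\mathcal T_k}Z_Q\chi_Q,
\]
where the $Z_Q$ are independent with density $\frac12\mathrm e^{-|t|}$. We have $\mathbb E\max_{Q\in\mathcal T_k}|Z_Q|\le C(k+1)$, and the supports on each level have bounded overlap. Hence $\mathbb E\|W\|_{\Lip^r}<\infty$ for $1\le r<s-1$.

\begin{thm}\label{thm:constraints}
Let $s>2$, $g\in\calG^s$, $x_0\in\XX_0$ and $\sigma,\delta,\eps\in(0,1]$. Replace $\ell_1$ by $\ell_1+\sigma W$, and let $\tau$ in~\eqref{eq:con} be uniformly distributed on $[-\sigma,0]$, independently of $W$. With probability at least $1-\delta$, Algorithm~\ref{alg:con} applied to this perturbed problem terminates after
\[
m\le C\delta^{-1}(\sigma\delta)^{-2d/s}\,\eps^{-1/s}
\]
data points. Whenever it terminates, it returns a feasible $\eps$-optimal control for the perturbed problem or correctly reports that this problem is infeasible.
\end{thm}

\begin{proof}
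Correctness was shown above. In the following, $J$, $V_\tau$ and $L$ refer to the perturbed problem, while $C$ is deterministic and independent of $\sigma$.

\emph{Step 1: The remaining controls.} We claim that
\begin{equation}\label{eq:sandwich}
\overline V_k\le V_{\tau-2\eta_k}+2L\eta_k,\qquad\underline V_k\ge V_{\tau+2\eta_k}-2L\eta_k.
\end{equation}
The second inequality holds because $\overline H\le\tau+2\eta_k$ on $\calU_k$. For the first one, let $\overline H(u)\le\tau-2\eta_k$. If $u\in\calU_{k-1}$, then $u$ takes part in (2), and $\overline V_k\le J(u)+2L\eta_k$. Otherwise, $u$ was removed on a level $i<k$. Being feasible, it was removed because of its cost, and so $\overline V_k\le\overline V_i<J(u)$. This proves~\eqref{eq:sandwich}. It follows that $J\le V_{\tau-2\eta_k}+4L\eta_k$ on $\calU_k$.

\emph{Step 2: The constraint level.} With probability at least $1-\delta/3$, we have $\|W\|_{\Lip^1}\le C/\delta$. In this case, $L\le C/\delta$, and the monotone function $t\mapsto\hat V_t:=\min\{V_t,1+\sup_\calU J\}$ has variation at most $C/\delta$. We apply~\eqref{eq:HL} conditionally on $W$. This gives an event $\mathcal E$ of probability at least $1-2\delta/3$ on which
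\[
\hat V_{\tau-2\eta_k}-\hat V_{\tau+2\eta_k}+4L\eta_k\le\lambda h_k^s\quad\forall\,k\ge0,\qquad\lambda:=\frac C{\sigma\delta^2}\geq1.
\]
On $\mathcal E$, Step 1 yields
\begin{equation}\label{eq:near}
\overline H(u)\le\tau+2\eta_k\quad\text{and}\quad J(u)\le V_{\tau+2\eta_k}+\lambda h_k^s\qquad\forall\,u\in\calU_k.
\end{equation}
Moreover, on $\mathcal E$, the algorithm stops on any level with $\lambda h_k^s<\eps$. Indeed, since $\eps\le1$, the values $V_{\tau\pm2\eta_k}$ are then both infinite or both finite. In the first case, $\calU_k$ is empty. In the second case, \eqref{eq:sandwich} gives $\overline V_k-\underline V_k<\eps$.

\emph{Step 3: Cells met by near-optimal trajectories.} Since velocities are bounded, there is $c_2>0$ such that a trajectory meeting $Q\in\mathcal T_k$ spends time at least $c_2h_k$ in $\{\chi_Q=1\}$. Let $\mathcal F\subset\calU$ be a nonempty set that does not depend on $W$. Let $E_Q$ be the event that $Q$ is met by the trajectory of some $u\in\mathcal F$ with $J(u)<\inf_{\mathcal F}J+c_2\sigma h_k^s$. We claim that
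\begin{equation}\label{eq:iso}
\sum_{Q\in\mathcal T_k}\mathbb P(E_Q)\le C/h_k.
\end{equation}
Let $\mathcal F_Q\subset\mathcal F$ consist of the controls whose trajectories avoid the support of $\chi_Q$, and let $E_Q'$ be the event $\inf_{\mathcal F}J<\inf_{\mathcal F_Q}J$. Both events are measurable, since infima of $J$ over fixed sets are continuous in $W\in C(\XX)$.

Suppose that $E_Q$ occurs with the control $u$, and lower $Z_Q$ by one. Then $J(u)$ drops by at least $c_2\sigma h_k^s$, while the costs on $\mathcal F_Q$ do not change. Thus $E'_Q$ occurs after the shift. The shift changes the density of $Z_Q$ by a factor of at most $\mathrm e$, so that $\mathbb P(E_Q)\le\mathrm e\,\mathbb P(E_Q')$.

Now fix $W$. The trajectory of a control in $\mathcal F$ with cost close enough to $\inf_{\mathcal F}J$ meets the support of $\chi_Q$ for every $Q\in\mathcal T_k$ for which $E_Q'$ occurs. A single trajectory meets at most $C/h_k$ of these supports. Taking expectations proves~\eqref{eq:iso}.

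\emph{Step 4: Data.} Let $j\ge0$ be minimal with $c_2\sigma2^{js}>\lambda$, so that $2^j\le C(\lambda/\sigma)^{1/s}$. For $k\ge j$, we condition on $\tau$ and apply Step 3 on level $k-j$ to $\mathcal F=\{\overline H\le\tau+2\eta_k\}$. Let $n_k$ be the number of $Q\in\mathcal T_{k-j}$ for which $E_Q$ occurs, with $n_k=0$ if $\mathcal F=\emptyset$. Then $\mathbb En_k\le C2^{-j}/h_k$.

On $\mathcal E$, these $n_k$ cells contain the trajectories of all controls in $\calU_k$, by~\eqref{eq:near} and $\lambda h_k^s<c_2\sigma h_{k-j}^s$. The predictions on level $k+1$ stay within distance $\eta_{k+1}\le Ch_k$ of these trajectories. Hence level $k+1$ uses at most $C2^{jd}n_k$ data points, and this bound has mean at most $C2^{j(d-1)}/h_k$. For $k<j$, the trivial bound $Ch_k^{-d}$ is also at most $C2^{j(d-1)}/h_k$. Level $0$ uses at most $C$ data points.

By Step 2, level $k+1$ is reached on $\mathcal E$ only if $\lambda h_k^s\ge\eps$. On $\mathcal E$, the number $m$ is thus bounded by a random variable with mean at most
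\[
C2^{j(d-1)}(\lambda/\eps)^{1/s}\le C(\sigma\delta)^{-2d/s}\eps^{-1/s}.
\]
Markov's inequality with tolerance $\delta/3$ completes the proof.
\end{proof}

Step 3 uses that the cost is linear in the observable $\ell_1$, which is also the basis of Ma\~n\'e's generic uniqueness of minimizing measures~\cite{Mane}. The shift of a Laplace variable is borrowed from~\cite{KV}. Theorem~\ref{thm:constraints} needs no constraint qualification, and since $\tau\le0$, the returned control satisfies $H\le0$ pointwise along the true trajectory. Its $\eps$-optimality refers to the perturbed problem. By Example~\ref{ex:con}, no such data bound holds for all unperturbed problems.

\textbf{Consequences for Model Predictive Control}: In Model Predictive Control (MPC), problem~\eqref{eq:OCP} is solved anew at each sampling instant~\cite{GP}. Suppose that, given the past, the current state has a density that is supported in $\XX_0$ and bounded by $\varrho$, for instance because of an additive disturbance. Under the assumptions of Theorem~\ref{thm:main}, each MPC step then takes at most $C\varrho\,\eps^{-1/(2s-2)}$ data points in expectation. Every computed control is $\eps$-optimal for the true system. A closed-loop analysis, which we do not carry out here, thus has to account only for an optimization error and the disturbance, and not for a model mismatch.

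\section{Conclusion and outlook}\label{sec:concl}

We determined the optimal exponent of the mean data requirement for reliable optimal control of control-affine systems, for adaptively placed exact data, input constraints, and costs satisfying Assumption~\ref{as:cost}. It equals $d/s$ below $C^{1,1}$ regularity and $1/(2s-2)$ from there on, and it is attained by cellwise bilinear eDMD with a fixed dictionary. For state constraints and $s>2$, we obtained the exponent $1/s$ for randomly perturbed problems.

Several questions remain open. Our constants grow at least exponentially in $d$, and it would be useful to know whether this growth can be confined to terms of lower order in $1/\eps$. The optimal rates for noisy data, and for data collected only along trajectories, are not settled by our results. Finally, a finite version of Algorithm~\ref{alg:con} with a comparable bound on the computational effort would be of interest.

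\end{document}
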